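# Which forms of multiple robustness are possible? A classification motivated by quadruply robust estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent quadruply robust estimator for marginal structural models uses four nuisance models, and its estimating function is unbiased when any of four specific pairs of them is correct. We ask which lists of minimal scenarios can occur, over all estimands. We consider smooth estimating functions of one observation, with an unrestricted data distribution and variation independent nuisance parameters. The estimand either enters the function additively or is variation independent of these parameters. A list occurs if and only if every model in it has a partner, meaning a model that is present in every scenario from which the first is absent. With $m\ge2$ models, the largest number of scenarios is $\binom{m-1}{\lfloor (m-1)/2\rfloor}+1$, except that it is 12 for $m=6$. Four models thus allow at most four scenarios, in exactly three ways. For additive estimating functions in analytic models on finite sample spaces, we also find the least number of restrictions on the data distribution that lets any $r$ models be wrong while some model is still needed. It is $2^{r+1}-r-3$.

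## 1 Introduction

Causal inference from observational data relies on nuisance models that are hard to specify. Multiply robust estimators reduce this risk. Each comes with a table of scenarios, that is, of sets of models whose correct specification removes the bias.

Coulombe & Yang (2023) gave such a table for electronic health records affected by confounding and covariate-driven observation times. Their doubly augmented, doubly inverse weighted (AAIIW) estimator uses a treatment model, an observation model and two outcome models. Four of the six pairs of these models are scenarios. It is natural to ask whether the number four is an accident of that problem. Could another estimand have five of the six pairs, or all six? More generally, which tables exist?

Earlier theory starts from a given estimand or likelihood. Robins & Rotnitzky (2001) showed that doubly robust estimating functions are orthogonal to the nuisance tangent space. Ying (2024) gave necessary and sufficient conditions for double robustness and showed that convexity is sufficient. Tchetgen Tchetgen & Shpitser (2012) obtained triple robustness in mediation analysis, and Evans (2020, §6.2) related it to second-order bias through spanning tangent spaces. Molina et al. (2017) treated factorized likelihoods, and Rotnitzky et al. (2017) obtained $2^K$ scenarios for $K$ treatment times. Higher-order orthogonality (Mackey et al., 2018) and scores that need only one correct nuisance function (arXiv:2612.31778) are available in particular settings. To our knowledge, neither the set of possible tables nor their largest size has been determined.

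We determine both, for the estimating functions and unrestricted models described in §2.3. We then quantify, for analytic models on finite sample spaces, how many restrictions are needed to obtain the main tables that are otherwise impossible.

## 2 Methods

### 2.1 Notation

Let $Z$ be the record of one individual, with density $p$ with respect to a probability measure $\nu$, and write $\langle f,p\rangle=\int fp\,d\nu$. The densities $p_u$ of the statistical model $\mathcal P$ are indexed by $u=(u_0,u_1,\dots,u_m)$. For $j\ge1$, the block $u_j$ is the nuisance parameter targeted by working model $j$, and it may be a function. The block $u_0$ contains everything that is not modelled.

Let $h=(h_1,\dots,h_m)$ denote the values plugged in for the nuisance parameters, such as the limits of fitted models. Model $j$ is *correct* if $h_j=u_j$. For a set $S$ of models, we write $h_S=(h_j)_{j\in S}$.

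### 2.2 Estimand and Robustness Table

Let $\beta(u)$ be a scalar estimand and $U(Z;\beta,h)$ an estimating function, with bias
$$b(u,h)=E_u\,U\{Z;\beta(u),h\}.$$
A set $S\subseteq\{1,\dots,m\}$ is a *scenario* if $b(u,h)=0$ whenever $h_S=u_S$. This is the property verified for the AAIIW estimator by Coulombe & Yang (2023, Supplementary Material A). We assume throughout that the set of all models is a scenario.

Supersets of scenarios are scenarios. The *table* of $U$ is the list of its minimal scenarios. By a *list* we mean any nonempty family of subsets of $\{1,\dots,m\}$, none of which contains another.

A set $T$ is *fatal* for a list if it meets every member of the list. For the table of $U$, this says that bias can occur when only the models in $T$ are wrong. Model $j$ is a *partner* of model $i$ if $\{i,j\}$ is fatal. We allow $j=i$, which means that $i$ belongs to every member of the list.

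### 2.3 Assumptions

Our first three theorems use the assumptions in Table 1.

**Table 1.** Assumptions for Theorems 1–3

| Assumption | Definition |
|---|---|
| 1. Unrestricted distribution | $\mathcal P$ is an open subset of $\{p\in L^\infty(\nu):\int p\,d\nu=1\}$. |
| 2. Variation independence | $u\mapsto p_u$ is a $C^1$ diffeomorphism from $H_0\times\dots\times H_m$ onto $\mathcal P$, where each $H_j$ is an open convex subset of a Banach space. |
| 3. Estimating function | $(\beta,h)\mapsto U$ is $C^1$ into $L^1(\nu)$. Either (i) $U=\phi(Z;h)-\beta$, or (ii) $H_0$ is a product with $\beta$ as one coordinate, and $E_u\,\partial_\beta U\ne0$ when all models are correct. |

Assumption 1 allows $\mathcal P$ to be a small neighbourhood of one distribution, but excludes equality restrictions. Assumption 2 says that the working models target different parameters. It excludes several candidate models for one parameter, as in Han & Wang (2013). Form (i) covers augmented inverse weighting, and form (ii) is the usual setting for doubly robust estimating equations.

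### 2.4 Novel Characterization

**Theorem 1.** *A list is the table of some estimating function satisfying Assumptions 1–3 if and only if every model that appears in the list has a partner. Every such list occurs on a finite sample space, with $U$ of form (i).*

The proof is in Supplementary Material A. For necessity, we show that a model without a partner has no influence on whether the bias is zero. For sufficiency, we construct an estimand whose bias contains a prescribed product of errors of any order, together with only the products that pair each model with its partner.

Theorem 1 rules out many plausible tables. The list "any $j$ of the $m$ models", with $1\le j\le m$, occurs only for $j=m-1$ and $j=m$. An estimating function that tolerates every pair of wrong models needs no correct model at all. With four models, if five pairs are scenarios, then two of the models are never needed.

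A table does not say how the nuisance models should be fitted. For the constructions in Theorem 1, fitting causes no loss.

**Proposition 1.** *In the construction that proves Theorem 1, let the distribution of $Z$ depend on a covariate $W$, and take $E[\beta\{u(W)\}]$ as the estimand. Let model $j$ state that the components of $u_j(W)$ lie in a given finite-dimensional space of bounded functions. With $n$ independent observations, a single estimator built from least squares fits is $n^{1/2}$-consistent under every scenario of the table.*

### 2.5 Maximal Robustness

The words doubly, triply and quadruply robust count minimal scenarios. Put $w(n)=\binom{n}{\lfloor n/2\rfloor}$. By Sperner's (1928) theorem, a list on $m$ models has at most $w(m)$ members. Asymptotically, only half of this bound is attainable.

**Theorem 2.** *Under Assumptions 1–3, the largest number of minimal scenarios with $m\ge2$ models is $w(m-1)+1$ if $m\neq6$, and 12 if $m=6$. For $m=4$, the tables with four scenarios are, up to relabelling, exactly those in Table 2.*

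**Table 2.** The three forms of quadruple robustness with four models

| Type | Minimal scenarios |
|---|---|
| I | $\{1,3\},\ \{1,4\},\ \{2,3\},\ \{2,4\}$ |
| II | $\{1,2,3\},\ \{1,2,4\},\ \{1,3,4\},\ \{2,3,4\}$ |
| III | $\{1,2,3\},\ \{1,4\},\ \{2,4\},\ \{3,4\}$ |

Type I is the table of the AAIIW estimator. Type II arises in mediation analysis (Xia & Chan, 2023). An example of type III is given in §3.

Call a nuisance parameter *flat* if each of its level sets is the intersection of $\mathcal P$ with an affine subspace. Conditional means and conditional probabilities are flat, because $E(Y\mid X)=h(X)$ is a linear constraint on $p$. Covariances are not flat in general. The next result builds on the role of convexity identified by Ying (2024).

**Theorem 3.** *Under Assumptions 1–3, the tables that occur with flat nuisance parameters are exactly the lists of minimal vertex covers of graphs on $\{1,\dots,m\}$, with loops allowed.*

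A vertex cover is a set that meets every edge. Moon & Moser (1965) proved that the largest number of maximal independent sets, and hence of minimal vertex covers, in a graph on $m\ge2$ vertices is $3^{m/3}$, $4\cdot3^{(m-4)/3}$ or $2\cdot3^{(m-2)/3}$, according as $m\equiv0,1$ or $2\pmod 3$. Loops do not increase this maximum. Table 3 compares the counts.

**Table 3.** Largest number of minimal scenarios

| Number of models | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Arbitrary lists | 2 | 3 | 6 | 10 | 20 | 35 | 70 |
| Tables under Assumptions 1–3 | 2 | 3 | 4 | 7 | 12 | 21 | 36 |
| Tables with flat nuisance parameters | 2 | 3 | 4 | 6 | 9 | 12 | 18 |

### 2.6 Robustness in Restricted Models

We now replace Assumptions 1–3 by the following setting, which we call an *analytic model with $k$ restrictions*. The record $Z$ takes finitely many values. The $H_j$ are open convex subsets of Euclidean spaces, and $u\mapsto p_u$ is a real-analytic embedding of their product into the probability simplex, with codimension $k$. Finally, $U=\phi(Z;h)-\beta$ with $\phi$ real-analytic in $h$.

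**Theorem 4.** *The following hold for analytic models with $k$ restrictions.*

*(a) Let $r\ge1$. If some set is fatal, but no set of at most $r$ models is, then $k\ge2^{r+1}-r-3$. Equality is attained with $m=r+1$.*

*(b) The table consisting of all six pairs of four models occurs with $k=4$, and does not occur with $k\le3$.*

*(c) Every list occurs for some $k$.*

Protection against any one, two, three or four wrong models therefore requires at least 0, 3, 10 or 25 restrictions, respectively, and these numbers are sharp. The proof is in Supplementary Material C.

## 3 Worked Example

The biases below are exact, so we report no simulation.

Consider bounded variables $X_1,X_2,X_3$ and a covariate $W$. Let $x_i=E(X_i\mid W)$ and $c_{jl}=\operatorname{cov}(X_j,X_l\mid W)$. The estimand is the average conditional co-skewness $\beta=E\prod_i(X_i-x_i)$. Models 1–3 describe the means, and model 4 describes the three covariances. With primes denoting working values, take
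$$\phi=\prod_{i=1}^3(X_i-x_i')-\sum_{i=1}^3(X_i-x_i')\,c_{jl}',\qquad\{j,l\}=\{1,2,3\}\setminus\{i\}.$$
Writing $\delta_i=x_i-x_i'$ and expanding the product gives
$$E\phi-\beta=E\Big\{\sum_i\delta_i(c_{jl}-c_{jl}')+\delta_1\delta_2\delta_3\Big\}.$$
The bias vanishes if all three means are correct, or if the covariances and any one mean are correct. This is type III.

The covariances can be fitted by regressing products of residuals on $W$. These products have conditional mean $c_{jl}+\delta_j\delta_l$. In each scenario, $\delta_j\delta_l=0$ whenever the factor $\delta_i$ multiplying the error in $c_{jl}$ is nonzero, so this fit suffices.

Now take four variables, and sum both $\beta$ and $\phi$ over the four triples. There are five models. The minimal scenarios are the set of four means, and the covariance model together with any two means. These seven scenarios attain the bound of Theorem 2, and exceed the six available with flat nuisance parameters.

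## 4 Motivating Example

In the setting of Coulombe & Yang (2023), $K$ denotes confounders, $A$ the treatment, and $R$ the indicator that the outcome $Y$ is observed at a given time. The vector $V$ contains $K$, $A$ and other predictors of observation, such as a mediator $M$. The four nuisance parameters are
$$e_a=\mathrm{pr}(A=a\mid K),\quad \rho=\mathrm{pr}(R=1\mid V),\quad \mu_V=E(Y\mid V,R=1),\quad \mu_{aK}=E(\mu_V\mid A=a,K).$$
We write $e$ and $\mu_K$ for the pairs over $a=0,1$. The AAIIW estimating function for the effect $\beta_1=E(\mu_{1K}-\mu_{0K})$ is $\phi_1-\phi_0-\beta_1$, where
$$\phi_a=\mu_{aK}'+\frac{1(A=a)}{e_a'}\Big\{\mu_V'-\mu_{aK}'+\frac{R}{\rho'}(Y-\mu_V')\Big\}.$$
Iterated expectation gives
$$E\phi_a-E\mu_{aK}=E\Big\{\Big(\frac{e_a}{e_a'}-1\Big)(\mu_{aK}-\mu_{aK}')\Big\}+E\Big\{\frac{1(A=a)}{e_a'}\Big(\frac{\rho}{\rho'}-1\Big)(\mu_V-\mu_V')\Big\}.$$
The partners are therefore $e$ with $\mu_K$, and $\rho$ with $\mu_V$.

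Suppose that the variables have finite supports and that all possible records have positive probability. If $\mu_V$ is nonconstant in $V$ for each value of $(A,K)$, then $\mu_K$ can be varied freely through the distribution of $V$ given $(A,K)$. Assumptions 1–3 then hold locally at one time point. By Theorem 2, no estimand and no choice of four nuisance parameters satisfying these assumptions gives more minimal scenarios than the AAIIW estimator has.

Over several time points, the marginal structural model imposes restrictions, since it keeps $E\mu_{aK}$ constant in time. Theorem 4 leaves open whether these particular restrictions help. A mixing argument in the spirit of Robins & Ritov (1997) shows that they do not.

**Proposition 2.** *Consider all distributions satisfying the marginal structural model, at any finite number of time points. No estimating function $\phi(Z;h)-\beta_1$, defined for all values of the four nuisance parameters, has both the four AAIIW scenarios and a fifth pair as scenarios.*

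## 5 Discussion

Under Assumptions 1–3, whether a table is possible can be read from the table itself: each model must have a partner. This gives a quick check on a proposed robustness property. If the check fails, the property must rest on something outside these assumptions, such as restrictions on the data distribution or dependence between the nuisance parameters.

Our impossibility results concern estimating functions of one observation, evaluated at fixed nuisance values. They do not cover all estimators, and a table does not record models that serve only to fit other models. Theorem 4 is limited to analytic models on finite sample spaces. Two questions remain open: the classification for estimating functions of several observations, and the least number of restrictions needed for a general list.

## Supplementary material

- Supplementary Material A: proofs of Theorems 1 and 3.
- Supplementary Material B: proof of Theorem 2.
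- Supplementary Material C: proof of Theorem 4.
- Supplementary Material D: proofs of Propositions 1 and 2.

## References

*Any-one robust treatment effect estimation with higher-order Neyman orthogonality* (2026). arXiv:2612.31778.

Coulombe, J. & Yang, S. (2023). Quadruply robust estimation of marginal structural models in observational studies subject to covariate-driven observations. arXiv:2304.08987.

Evans, R. J. (2020). Model selection and local geometry. *Ann. Statist.* 48. arXiv:1801.08364.

Han, P. & Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika* 100.

Lubell, D. (1966). A short proof of Sperner's lemma. *J. Combin. Theory* 1.

Mackey, L., Syrgkanis, V. & Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. ICML*.

Molina, J., Rotnitzky, A., Sued, M. & Robins, J. M. (2017). Multiple robustness in factorized likelihood models. *Biometrika* 104.

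Moon, J. W. & Moser, L. (1965). On cliques in graphs. *Israel J. Math.* 3.

Nisan, N. & Wigderson, A. (1997). Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* 6.

Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16.

Robins, J. M. & Rotnitzky, A. (2001). Comment on the article by Bickel and Kwon. *Statist. Sinica* 11.

Rotnitzky, A., Robins, J. M. & Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Sperner, E. (1928). Ein Satz über Untermengen einer endlichen Menge. *Math. Z.* 27.

Tchetgen Tchetgen, E. J. & Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.* 40.

Xia, F. & Chan, K. C. G. (2023). Identification, semiparametric efficiency, and quadruply robust estimation in mediation analysis with treatment-induced confounding. *J. Amer. Statist. Assoc.* 118.

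Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.

## Supplementary Material A

**Proofs of Theorems 1 and 3**

The lemma below applies the tangent space argument of Robins & Rotnitzky (2001) to a derivative of the estimating function.

**Lemma 1.** *Suppose Assumptions 1–3 hold. Let $S$ be a set of models such that each level set of $u_S$ is the intersection of $\mathcal P$ with an affine subspace. Let $i\notin S$, and suppose that $\{i,j\}$ is not fatal for any model $j\notin S$, including $j=i$. If $h_S=u_S$, then whether $b(u,h)=0$ does not depend on $h_i$.*

*Proof.* Fix $u_0$ and $h$. Put $u^*=(u_0,h)$ and $\mathcal F=\{p_{u'}:u'_S=h_S\}$. For $q\in\mathcal F$, the point $p_{u^*}+s(q-p_{u^*})$ lies in $\mathcal F$ for small $s$. Hence $\mathcal F$ lies in the linear span $L$ of $p_{u^*}$ and the derivatives of $p_u$ at $u^*$ in block 0 and in the blocks $j\notin S$.

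Let $g$ be the derivative of $U\{\cdot\,;\beta(u^*),h\}$ with respect to $h_i$ in a fixed direction. For any model $j\notin S$, the set $\{i,j\}$ is not fatal. Therefore
$$b(u',h')=0\quad\text{whenever }u'_l=h'_l=h_l\text{ for all models }l\notin\{i,j\}.\tag{A1}$$

Under form (i), $g$ does not depend on $\beta$. Differentiating (A1) in $h'_i$ at $h'=h$ gives $\langle g,p_{u'}\rangle=0$ for all such $u'$. Taking $u'=u^*$, and differentiating in $u'_0$ and $u'_j$ there, shows that $g$ annihilates $L$. Thus $b(u,h)$ has zero derivative in $h_i$ whenever $u_S=h_S$. The claim follows because $H_i$ is convex.

Under form (ii), hold $\beta$ fixed in this argument. Then both $g$ and $U(\cdot\,;\beta,h)$ annihilate $p_{u^*}$ and all the derivatives spanning $L$, except possibly $\partial_\beta p$. Differentiating the identity $b\{(u_0,h),h\}=0$ in $\beta$ gives
$$\langle U,\partial_\beta p\rangle=-\langle\partial_\beta U,p_{u^*}\rangle\ne0.$$
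Hence $g=\lambda U$ on $L$, where $\lambda=\langle g,\partial_\beta p\rangle/\langle U,\partial_\beta p\rangle$ is continuous in $h$. Along any segment in $H_i$, the bias solves the linear equation $y'=\lambda y$. It therefore vanishes everywhere on the segment or nowhere. ∎

*Necessity in Theorem 1.* Suppose that $i$ has no partner. By Assumption 1, Lemma 1 applies with $S=\emptyset$. Let $S'$ be any scenario, and let $h$ be correct on $S'\setminus\{i\}$. Replacing $h_i$ by $u_i$ makes the bias zero, so it was already zero. Thus $S'\setminus\{i\}$ is a scenario, and $i$ appears in no minimal scenario.

*Sufficiency in Theorem 1.* Choose a partner $j(i)$ for each model $i$ in the list. Every element of a minimal fatal set appears in the list, since it could otherwise be removed from that set. We build one component for each minimal fatal set $I$, using separate variables for different sets.

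The component has variables $X_i$ $(i\in I)$ and $\Gamma_J$ $(J\subseteq I)$, all with values $\pm1$. For $t\in\mathbb R^I$, put
$$\Gamma(t)=\sum_{J\subseteq I}\Gamma_J\prod_{l\in J}t_l,\qquad G(t)=E\Gamma(t),\qquad x_i=EX_i.$$
Call a polynomial multi-affine if it has degree at most one in each variable. There are a unique number $g_I$ and unique multi-affine polynomials $c_i$, with $c_i$ depending only on $(t_l)_{l>i}$, such that
$$G(t)=g_I+\sum_{i\in I}(x_i-t_i)\,c_i(t)+\prod_{i\in I}(x_i-t_i).\tag{A2}$$
For existence, subtract the product from $G$, replace the $t_i$ by the $x_i$ one at a time in increasing order, and telescope. Uniqueness follows because $G$ and $(g_I,c)$ both have $2^{|I|}$ coefficients. The map $(x,G)\mapsto(x,g_I,c)$ is thus a polynomial bijection with a polynomial inverse.

Assign $x_i$ to model $i$, and assign the coefficients of $c_i$ to model $j(i)$. So that no block is empty, also assign to each model the mean of one further $\pm1$ variable.

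Let $Z$ collect all these variables, with unrestricted joint distribution. The means of all nonempty products of the variables are affine coordinates for this distribution. Put the $g_I$ and the means of products of two or more variables in $u_0$. Assumptions 1 and 2 then hold on a small coordinate box around the uniform distribution.

Define $\beta=\sum_Ig_I$ and $\phi=\sum_I\phi_I$, where
$$\phi_I=\Gamma(x')-\sum_{i\in I}(X_i-x_i')\,c_i'(x')$$
and primes denote working values. With $\delta_i=x_i-x_i'$, equation (A2) gives
$$E\phi_I-g_I=\sum_{i\in I}\delta_i\{c_i(x')-c_i'(x')\}+\prod_{i\in I}\delta_i.\tag{A3}$$

If the set $T$ of wrong models is not fatal for the list, it contains no $I$ and no $\{i,j(i)\}$. Every term of (A3) then vanishes. If $T$ is fatal, it contains some $I$. Perturbing only the $x_i'$ of that component gives the nonzero bias $\prod_{i\in I}\delta_i$. The estimating function and the list thus have the same fatal sets, so the list is its table. ∎

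*Proof of Theorem 3.* Suppose that all nuisance parameters are flat, and let the edges of a graph be the fatal sets $\{i,j\}$. Every scenario is a vertex cover. Conversely, let $S$ be a vertex cover. The level sets of $u_S$ are flat, and Lemma 1 applies to every $i\notin S$. Replacing these $h_i$ by $u_i$ one at a time shows that $S$ is a scenario.

Given a graph, take $\pm1$ variables $X_i$ with unrestricted joint distribution and flat nuisance parameters $u_i=EX_i$. Summing over the edges $\{i,j\}$, put
$$\beta=\sum u_iu_j,\qquad\phi=\sum(X_ih_j+h_iX_j-h_ih_j).$$
The bias is $-\sum(u_i-h_i)(u_j-h_j)$. It vanishes when the correct models form a vertex cover. Otherwise, equal nonzero errors in the wrong models make it negative. ∎

## Supplementary Material B

**Proof of Theorem 2**

*Attainment.* Take the list consisting of $\{1,\dots,m-1\}$ and all sets $J\cup\{m\}$ with $J\subseteq\{1,\dots,m-1\}$ and $|J|=\lfloor(m-1)/2\rfloor$. Model $m$ is a partner of every other model, and the list has $w(m-1)+1$ members.

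For $m=6$, split the models into three pairs. Take the complements of the 12 two-element sets whose elements lie in different pairs. The two models in each pair are partners. Theorem 1 realizes both lists.

*Reduction to stars.* If some model belongs to all minimal scenarios or to none, Sperner's theorem gives the bound $w(m-1)$. Otherwise, by Theorem 1, the graph joining distinct partners has no isolated vertex. A minimal set of edges covering its vertices is a disjoint union of stars. Let the stars have $\ell_1\ge\dots\ge\ell_s\ge1$ leaves, so that $m=\sum_a(\ell_a+1)$.

A scenario that omits the centre of a star contains all its leaves. Group the minimal scenarios by the set $J$ of stars whose centres they contain. Within a group, they differ only on $\ell_J=\sum_{a\in J}\ell_a$ leaves. By Sperner's theorem, their total number is at most $1+B$, where
$$B=\sum_{J\ne\emptyset}w(\ell_J).$$
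We show that $B\le w(m-1)$ unless $\ell=(1,1)$ or $\ell=(1,1,1)$.

The ratio $w(n+1)/w(n)$ is 2 for odd $n$ and $2(n+1)/(n+2)$ for even $n$. Hence
$$w(n+2)\ge3w(n)\ \ (n\ge1),\qquad w(n+2)\ge\tfrac{10}{3}w(n)\ \ (n\ge3),$$
$$2^d\,\frac{n+1}{n+d+1}\,w(n)\le w(n+d)\le2^dw(n).$$

*Initial cases.* For one star, $B=w(m-1)$. For two stars with $n=\ell_1+\ell_2\ge3$, we need
$$w(\ell_1)+w(\ell_2)\le w(n+1)-w(n).$$
This holds with equality for $(2,1)$, $(3,1)$ and $(2,2)$. For $n\ge5$, the left side is at most $w(n-1)+w(n-3)\le\frac43w(n-1)$. The right side equals $w(n)$ for odd $n$ and $2n\,w(n-1)/(n+2)$ for even $n$, so it is at least $\frac32w(n-1)$. For $\ell=(1,1,1,1)$, we have $B=34\le35=w(7)$.

*Induction.* Suppose that $B\le w(m-1)$ for at least two stars on $m\ge5$ vertices. Add a star with $d$ leaves, no larger than the previous stars. The new sum is at most $(2^d+1)w(m-1)+w(d)$, and we must bound it by $w(m+d)$.

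For $d=1$, use $3w(m-1)+1\le\frac{10}3w(m-1)\le w(m+1)$. For $d\ge2$, we have $m\ge2(d+1)$. Hence $w(d)\le w(m-1)/3$ and
$$w(m+d)\ge\tfrac43\,2^d\,w(m-1)\ge\big(2^d+\tfrac43\big)w(m-1),$$
as required. Every nonexceptional $\ell$ is reached in this way from an initial case.

*Exceptional cases.* Here the models form $s=2$ or $s=3$ pairs of partners. The complement of a scenario contains at most one model from each pair, and there are $\binom sj2^j$ such sets of size $j$.

Following Lubell (1966), form a random chain by ordering the pairs at random and adding a random model from each. The chain passes through a given set of size $j$ with probability $1/\{\binom sj2^j\}$. It contains at most one complement of a minimal scenario. The table therefore has at most $\max_j\binom sj2^j$ members. This is $4=w(3)+1$ for $m=4$, and 12 for $m=6$.

*Four scenarios with four models.* The only lists of size three on three elements are the three singletons and the three pairs.

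If the table contains $\{1\}$, its other members form such a list on $\{2,3,4\}$. They have no common element, so model 1 has no partner, which is impossible.

If the table contains $\{1,2,3\}$, its other members contain 4. Deleting 4 leaves the three singletons or the three pairs, which gives type III or type II.

Otherwise the table consists of four pairs. These form either a cycle, which is type I, or a triangle with one further edge. In the latter case the model outside the triangle has no partner. All three types satisfy the partner condition. ∎

## Supplementary Material C

**Proof of Theorem 4**

Write $u=(u_0,v)$, so that $b(u,h)=\langle\phi(h),p_u\rangle-\beta(u)$ and $b(u,v)=0$. Multi-indices below refer to the scalar coordinates of $v$ or $h$.

*Lower bound in (a).* Since $b$ is analytic and not identically zero, there is a least order $d$ at which some $h$-derivative of $b$ at $h=v$ is nonzero for some $u$. Let $Q_u(y)$ be the term of degree $d$ in the Taylor expansion of $b(u,v+y)$, and fix $u$ with $Q_u\ne0$.

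The bias vanishes when $y$ is supported on at most $r$ blocks. Every monomial of $Q_u$ therefore involves at least $r+1$ blocks. In particular, $d\ge r+1$.

For $|\alpha|\ge1$, define the functions of $u$
$$g_{\alpha,\sigma}=\langle\partial^\alpha\phi(v),\partial_v^\sigma p_u\rangle.$$
We have $g_{\alpha,0}\equiv0$ for $|\alpha|<d$. If $1_j$ denotes the $j$th unit multi-index, then $\partial_{v_j}g_{\alpha,\sigma}=g_{\alpha+1_j,\sigma}+g_{\alpha,\sigma+1_j}$. Induction on $|\sigma|$ gives
$$g_{\alpha,\sigma}=0\quad(|\alpha|+|\sigma|<d),\qquad g_{\alpha,\sigma}=(-1)^{|\sigma|}\partial^{\alpha+\sigma}Q_u\quad(|\alpha|+|\sigma|=d).\tag{C1}$$
Differentiating $g_{\alpha,0}\equiv0$ in $u_0$ also gives $\langle\partial^\alpha\phi,\partial_{u_0}p_u\rangle=0$ for $|\alpha|<d$.

Thus, for $1\le|\alpha|\le d-2$, the vector $\partial^\alpha\phi(v)$ annihilates $p_u$ and all its first derivatives. The space of vectors with this property has dimension $k$.

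We now count independent partial derivatives, as in the method of Nisan & Wigderson (1997). Let $y^\gamma$ be the lexicographically leading monomial of $Q_u$. We claim that the vectors $\partial^\alpha\phi(v)$ with $\alpha\le\gamma$ componentwise and $1\le|\alpha|\le d-2$ are linearly independent.

Suppose that $\sum_\alpha\lambda_\alpha\partial^\alpha\phi(v)=0$, and let $j$ be the largest order with a nonzero coefficient. Pair this relation with $\partial_v^\sigma p_u$ for all $|\sigma|=d-j$. By (C1),
$$\sum_{|\alpha|=j}\lambda_\alpha\,\partial^\alpha Q_u=0.$$
This is impossible, because these polynomials have distinct leading monomials $y^{\gamma-\alpha}$.

Let $q\ge r+1$ be the number of nonzero entries of $\gamma$. Among the $\alpha\le\gamma$, one has order 0, one has order $d$, and $q$ have order $d-1$. Therefore
$$k\ge\prod_j(\gamma_j+1)-q-2\ge2^q-q-2\ge2^{r+1}-r-3.\tag{C2}$$

*Attainment in (a).* Take $\pm1$ variables $X_1,\dots,X_{r+1}$, with $u_i=EX_i$. The means and the central moments $E\prod_{i\in J}(X_i-u_i)$, $|J|\ge2$, are analytic coordinates for their distribution. Set the central moments with $2\le|J|\le r$ to zero, which imposes $2^{r+1}-r-3$ restrictions. Let $\beta$ be the remaining central moment, and put $\phi=\prod_i(X_i-h_i)$. The bias is $\prod_i(u_i-h_i)$.

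*Attainment in (b).* Take four $\pm1$ variables with means $u_i$. Let $\beta$ be the sum of their central moments over the four triples $I$, and put $\phi=\sum_I\prod_{i\in I}(X_i-h_i)$. Impose the restrictions
$$\sum_{j<l;\ j,l\ne i}\operatorname{cov}(X_j,X_l)=0\qquad(i=1,\dots,4).$$
These four linear equations in the six covariances are independent, since their Gram matrix has diagonal entries 3 and other entries 1. The bias is $\sum_I\prod_{i\in I}(u_i-h_i)$, so the minimal scenarios are the six pairs.

*Lower bound in (b).* Suppose that this table occurs with $k\le3$. Apply the argument for (a) with $r=2$. If $d\ge4$, then either $q\ge4$, or $q=3$ and $\prod_j(\gamma_j+1)\ge12$. In both cases (C2) gives $k\ge7$. Hence $d=3$.

Every triple $I$ is fatal. By analyticity, we can choose $u$ and $\delta=(\delta_1,\dots,\delta_4)$ such that $Q_u(\delta)\ne0$ and $b(u,v+\delta_I)\ne0$ for all four triples. Here $\delta_I$ retains only the blocks in $I$.

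For $s,t$ in an open box containing $[0,1]^4$, write $s\delta=(s_i\delta_i)_i$ and put
$$\Phi(s)=\phi(v+s\delta),\qquad f(t,s)=b\{(u_0,v+t\delta),\,v+s\delta\}.$$
At each $s$, the four vectors $\partial_i\Phi(s)$ lie in a space of dimension $k\le3$. Cramer's rule, applied to a largest minor that is not identically zero, gives analytic functions $a_i(s)$, not all identically zero, with $\sum_ia_i\partial_i\Phi=0$. Consequently,
$$\sum_ia_i(s)\,\partial_{s_i}f(t,s)=0.\tag{C3}$$

Suppose first that no $a_i$ is identically zero. The cubic term of $y\mapsto f(t,t+y)$ is nonzero at $t=0$. We can therefore choose $t$ at which this term and all the $a_i(t)$ are nonzero. Lower-order terms vanish, and the cubic term has the form $\sum_lC_l\prod_{i\ne l}y_i$. The quadratic terms of (C3) give
$$C_i/a_i(t)+C_l/a_l(t)=0\qquad(i\ne l).$$
These equations force every $C_i$ to vanish, a contradiction.

Otherwise, relabel so that $a_4\equiv0$ and $a_1\not\equiv0$, and take $t$ with $a_1(t)\ne0$. The flow of the vector field $a$ preserves the hyperplane $s_4=t_4$. By (C3), $f(t,\cdot)$ is constant along this flow. It vanishes where $s_1=t_1$ and $s_4=t_4$, because only two models are then wrong. Near $t$, the flow is transversal to that set within the hyperplane. Hence $f(t,\cdot)$ vanishes near $t$ in the hyperplane.

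This holds for an open set of $t$. By analyticity, $f(t,s)=0$ whenever $s_4=t_4$, which contradicts $b(u,v+\delta_{\{1,2,3\}})\ne0$.

*Part (c).* Take independent $\pm1$ variables $X_0,\dots,X_m$ with means $u_0,\dots,u_m$. Put $\beta=u_0$ and $\phi=X_0+\sum_I\prod_{i\in I}(X_i-h_i)$, where the sum is over the minimal fatal sets of the list. The bias is $\sum_I\prod_{i\in I}(u_i-h_i)$. It vanishes if the wrong models contain no $I$. Otherwise, positive errors make it positive. ∎

## Supplementary Material D

**Proof of Proposition 1**

It suffices to treat one component $I$ of Supplementary Material A, with all parameters now functions of $W$. Let $\mathcal L$ be the span of all products of at most $m$ functions from the working spaces. This is a fixed finite-dimensional space of bounded functions.

Fit $x_i$ by least squares in its working space. Let $x_i'$ be the limit and $\delta_i=x_i-x_i'$. Denote by $\Gamma'_J$ and $c_{i,J}$ the coefficients of $\prod_{l\in J}s_l$ in $\Gamma(x'+s)$ and $c_i(x'+s)$. For $J\subseteq\{l\in I:l>i\}$, comparing coefficients in (A2) gives
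$$c_{i,J}=E\Big\{-\Gamma'_{J\cup\{i\}}+\sum_{l<i}(X_l-x_l')\,c_{l,J\cup\{i\}}\;\Big|\;W\Big\}+(-1)^{|J|+1}\prod_{l\in I\setminus(J\cup\{i\})}\delta_l.$$
In increasing order of $i$, fit $c_{i,J}$ by regressing the expression in braces on $\mathcal L$, with earlier fits plugged in.

Let the set $T$ of wrong models be nonfatal. We claim that the fit of $c_{i,J}$ is consistent whenever $J\cup\{i\}\subseteq T$. The last product vanishes, because some element of $I$ lies outside $T$. The partner $j(i)$ is correct, so $c_{i,J}\in\mathcal L$. In the sum, terms with $l\notin T$ have conditional mean zero whatever the limit of their fit. Terms with $l\in T$ are consistently fitted by induction. This proves the claim.

In particular, $c_i(x')=c_{i,\emptyset}$ is consistently fitted whenever $\delta_i\ne0$. By (A3), the sample mean of the fitted $\phi_I$ converges to $E\,g_I(W)$. It is a smooth function of finitely many sample means of bounded variables, so the convergence is at rate $n^{-1/2}$. ∎

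**Proof of Proposition 2**

Take no confounders and binary $M$ and $Y$. In each case below, we define two distributions $p_+$ and $p_-$ at one time point and repeat them independently over time. Their equal mixture $\bar p$ also has the same distribution at every time point, so all three satisfy the marginal structural model. For any fixed $h$,
$$E_{\bar p}\,\phi=\tfrac12\big(E_{p_+}\phi+E_{p_-}\phi\big).\tag{D1}$$

Suppose that $\{\rho,\mu_V\}$ is a scenario. Let $\rho=1/2$, $\mu_V=(1+2M)/4$ and $\mathrm{pr}(M=1\mid A=0)=1/2$. Under $p_\pm$, let
$$e_1=\mathrm{pr}(M=1\mid A=1)=\tfrac12\pm\tfrac14,$$
so that $\beta_1=\pm1/8$. The mixture has the same $\rho$ and $\mu_V$, but $\mathrm{pr}(M=1\mid A=1)=5/8$, so $\beta_1=1/16$. For $h$ containing the common $\rho$ and $\mu_V$, equation (D1) reads $1/16=0$, a contradiction.

Suppose instead that $\{e,\mu_K\}$ is a scenario. Let $A$ and $M$ be independent with mean $1/2$, and let $\rho=\mu_V=1/2$ when $A=0$. When $A=1$, let
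$$\rho=\mu_V=\tfrac12\pm\tfrac14(2M-1)\quad\text{under }p_\pm.$$
Both distributions have $\mu_{aK}=1/2$ and $\beta_1=0$. The mixture has $\rho=1/2$, and $\mu_V=5/8$ when $A=1$, so $\beta_1=1/8$. Set all four working values to $1/2$. Then $\{e,\mu_K\}$ is correct under $p_\pm$, and the AAIIW scenario $\{e,\rho\}$ is correct under $\bar p$. Equation (D1) reads $1/8=0$, again a contradiction. ∎
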